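# Parallel depth, advice, and critical windows in diffusion language models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wang showed that, on a random empirical measure over $\{\pm1\}^d$, masked diffusion can need $\widetilde\Omega(d)$ score queries while uniform and Gaussian diffusion need $\widetilde\Theta(\sqrt d)$. These bounds count every query of a sampler that meets the model for the first time. We allow the sampler to be tuned to the model beforehand and to run forward passes in parallel, and we prove the following:

- On random empirical measures, about $\log_2 d$ bits of advice remove the separation. Uniform and Gaussian diffusion sample in a single round, with polylogarithmically many queries once the critical window is known.
- On a modified family, the gap between $\widetilde\Theta(d)$ and $\widetilde\Theta(\sqrt d)$ persists against $e^{\Omega(d)}$ bits of advice.
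- Any three positive integers up to $c(d/\log d)^{1/3}$ are the exact numbers of rounds needed by masked, uniform and Gaussian diffusion on some family. The lower bounds allow exponential advice and $\exp(d^{1/3})$ queries, and all critical windows are known.

To our knowledge, the last result gives the first separations in parallel depth among the three paradigms. It comes from the relative positions of several critical windows, which can be set independently in each paradigm.

## 1 Introduction

A diffusion language model generates text by learning to undo a corruption process. The usual choices are masking, uniform resampling of tokens, and Gaussian noise. Chen and Wang [CW26] proved that this choice affects the cost of sampling. Their target is the uniform distribution on $M=e^{\Theta(d)}$ random points of the hypercube. An approximate score oracle for it can be uninformative outside a *critical window* of noise levels, whose position depends on $M$. The window has width about $1/d$ for masked diffusion and $1/\sqrt d$ for the other two paradigms, and the query complexities are the reciprocals of these widths.

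Their lower bounds thus measure the cost of finding one number, $\log M$. But a trained model is sampled many times, and its sampler can be tuned once or distilled. Moreover, forward passes that do not depend on each other can run simultaneously. This raises the question:

> *Which separations among diffusion language models survive when the sampler can be tuned to the model and can query it in parallel?*

**Framework: rounds and advice.** We use the score oracles and error measures of [CW26]. A *round* is a batch of queries chosen before any of them is answered. A sampler with $S$ bits of *advice* receives an arbitrary $S$-bit function of the target and the oracle. The advice could be a noise schedule, a store of samples, or the weights of a distilled network. Computation between queries is free.

### 1.1 Result 1: A critical window need not be crossed

The samplers of [CW26] spend $\widetilde O(\sqrt d)$ queries locating the window and $\widetilde O(\sqrt d)$ sequential steps crossing it. The second cost is avoidable.

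**Theorem 1.1** (Informal, see Theorem 3.1). *Let $q$ be a random empirical measure for which $\log M$ is known to within $\Delta\ge1$, and let the score error be polynomially small. Uniform and Gaussian diffusion sample $q$ to any constant accuracy in one round of $\widetilde O(1+\Delta/\sqrt d)$ queries. Masked diffusion does so with $O(\Delta)$ queries.*

With about $\log_2d$ bits of advice, all three paradigms therefore have polylogarithmic cost. Without advice, the number of rounds for uniform and Gaussian diffusion falls from $\widetilde O(\sqrt d)$ to one.

The uniform and Gaussian samplers query pure noise slightly above the window. There the denoiser differs from that of the uniform distribution by a polynomially small vector. Occasionally a single support point dominates this difference, and amplifying and rounding the difference returns that point exactly.

### 1.2 Result 2: A separation that survives tuning

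The separation returns when the position of the window varies from sample to sample.

**Theorem 1.2** (Informal, see Theorem 4.1). *For each $1\le\Delta\le d/8$ there is a family whose query complexity is $\widetilde\Theta(\Delta)$ for masked diffusion and $\widetilde\Theta(1+\Delta/\sqrt d)$ for uniform and Gaussian diffusion. The upper bounds use no advice, and the lower bounds allow $e^{\Omega(d)}$ bits.*

Taking $\Delta\asymp d$ recovers the full gap of [CW26]. Taking $\Delta\asymp\sqrt d$ gives a gap between $\widetilde\Omega(\sqrt d)$ and $\mathrm{polylog}(d)$.

### 1.3 Result 3: The three depths can be prescribed independently

Theorem 1.2 still relies on hidden windows, and it does not bound the number of rounds. Our main result removes both limitations.

**Theorem 1.3** (Informal, see Theorem 5.1). *Let $R_{\sf M},R_{\sf U},R_{\sf G}$ be positive integers at most $c(d/\log d)^{1/3}$. There is a family with known critical windows that masked, uniform and Gaussian diffusion sample in $R_{\sf M}$, $R_{\sf U}$ and $R_{\sf G}$ rounds respectively. In each paradigm one round fewer does not suffice, even with $\exp(d^{1/3})$ queries and $e^{\Omega(d)}$ bits of advice.*

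For example, uniform and Gaussian diffusion may need one round of $\mathrm{polylog}(d)$ queries while masked diffusion needs $\widetilde\Omega(d^{1/3})$ rounds. The opposite ordering of depths also occurs, as do separations between uniform and Gaussian diffusion.

The target consists of many independent blocks. Theorem 1.1 lets us handle all blocks with a common window in one round, whereas blocks with disjoint windows must be handled in order. Repeating some bits of a block moves its window by a different amount in each paradigm. This lets us place the three windows independently.

### 1.4 Related work

**Query complexity.** Hiding the size of a code is due to Chen, Cong and Li [CCL25] for masked diffusion and to Xun and Price [XP26] for Gaussian diffusion. Our single-block oracles adapt those of [XP26, CW26]. Later work [CCC+26] gave a Gaussian sampler with $\widetilde O(\sqrt d)$ queries for general targets and a tight tradeoff with score error; see also [Acc26]. The lower bounds in these works are stated without advice. Theorem 1.2 shows that advice of size $e^{cd}$ does not improve the exponent $1/2$.

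**Parallel rounds.** Following Karp, Upfal and Wigderson [KUW88], Anari, Gao and Rubinstein [AGR24] proved an $\widetilde\Omega(d^{1/3})$ round lower bound for conditional marginal oracles. Kou and Wang [KW26] obtained the same exponent for Gaussian diffusion on near-isotropic targets. They use blocks of separated rates and an oracle that tests earlier blocks before answering, and Section 5.2 follows their argument. These works do not separate the paradigms. Autospeculation [ABC+25] gives $\widetilde O(\sqrt d)$ rounds for sufficiently accurate masked and Gaussian oracles.

**Techniques.** Extreme terms are known to drive the fluctuations of the random energy model above its critical temperature [BKL02], and likewise those of kernel density estimates [BM24]. Section 3 turns this phenomenon into a sampler. Salting is the standard cryptographic defence against preprocessing [CDGS18], and our analysis adapts the moment method used in that area [GLLZ21]. That channels of equal capacity respond differently to repetition is familiar from information combining [SSZ05].

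**Organization.** Section 2 collects definitions and basic estimates, which are proved in Appendix A. Sections 3, 4 and 5 prove the three results in order.

## 2 Preliminaries

Logarithms are natural unless marked, $d$ is sufficiently large, and $\odot$ is the coordinatewise product. The positive constants $c,C$ may change from line to line.

### 2.1 Score oracles

Let $X_0\sim q$ on $\{\pm1\}^d$. Each forward process is Markov and treats the coordinates independently.

- Masked ($\sf M$): $X_{t,i}=X_{0,i}$ with probability $e^{-t}$, and otherwise $X_{t,i}$ is a mask, written $0$.
- Uniform ($\sf U$): $X_{t,i}=-X_{0,i}$ with probability $(1-e^{-t})/2$, and otherwise $X_{t,i}=X_{0,i}$.
- Gaussian ($\sf G$): $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,G$ with $G$ standard Gaussian.

Let $q_t$ be the law of $X_t$. In each case the score is equivalent to the *denoiser* $m^q_t(x)=\mathbb E[X_0\mid X_t=x]$. We therefore regard an oracle as returning an estimate $\widehat m_t(x)$. It is *$\eta$-accurate* if its error in the sense of [CW26] is at most $\eta$ at every noise level:

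- $\sf M$: answers do not depend on $t$. For each number of revealed coordinates, the KL divergence between the true and reported marginals of a random masked coordinate has mean at most $\eta$.
- $\sf U$: $\mathbb E\sum_i\psi(s_i,\widehat s_i)\le\eta$, where $\psi(s,\widehat s)=\widehat s-s+s\log(s/\widehat s)$. Here $s_i=\frac{1+x_im_i}{2}\lambda+\frac{1-x_im_i}{2}\lambda^{-1}$ with $\lambda=\tanh(t/2)$, and $\widehat s_i$ is defined likewise from $\widehat m$.
- $\sf G$: $e^{-2t}\,\mathbb E\|\widehat m_t-m_t\|_2^2\le\eta^2$.

**Lemma 2.1** (Comparing errors).

(a) *Let $\eta\le1$ and let $t$ lie in a fixed compact subset of $(0,\infty)$. The answers of an $\eta$-accurate oracle, clipped to $[-1,1]^d$, satisfy $\mathbb E\|\widehat m_t-m_t\|_2^2\le Cd\eta$.*

(b) *Suppose $\widehat m_t\in[-1,1]^d$ and $\mathbb E\|\widehat m_t-m_t\|_1\le\delta\le1$ for all $t$. For $\sf U$, suppose this error is also at most $8d^5t^4$ when $t\le1/d$. Then there is a $Cd^4\delta^{1/4}$-accurate oracle that can be simulated with one query to $\widehat m$.*

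**Lemma 2.2.** *Suppose $\mathsf{TV}(q_{t'},q'_{t'})\le\delta$ for some $0\le t'\le C$. Then every $t\ge t'+1/d$ satisfies $\mathbb E_{q_t}\|m_t^q-m_t^{q'}\|_1\le Cd^2\sqrt\delta$.*

### 2.2 Codebooks and their windows

A *block* stores a word $z\in\{\pm1\}^b$ by writing each bit once, twice or three times. The pattern is known, and at least half of the bits are written once. Repetition is needed only in Section 5.

Let $\nu$ be the law of a uniformly random word. Its denoiser $\theta(x)\in[-1,1]^b$ is the *null answer*. The likelihood of $x$ given $z$, relative to $\nu_t$, is
$$L_x(z)=\prod_{i=1}^b\bigl(1+\theta_i(x)z_i\bigr),$$
which has mean $1$ over uniform $z$.

A *random codebook* $\mathcal C$ is a list of $M$ independent uniform words, with $b^{-1}\log M$ in a fixed compact subinterval of $(0,\log2)$. Let $q^{\mathcal C}$ be the law of a uniform entry of $\mathcal C$. The density of $q^{\mathcal C}_t$ relative to $\nu_t$ is $\overline L(x)=M^{-1}\sum_{z\in\mathcal C}L_x(z)$, and its denoiser satisfies
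$$\overline L(x)\bigl(m_t(x)-\theta(x)\bigr)=\sum_{z\in\mathcal C}\frac{L_x(z)}{M}\bigl(z-\theta(x)\bigr).\tag{1}$$

Let $I(t)$ be the mutual information between a uniform word and its corruption. Define the *gap* $D(t)=\log M-I(t)$, whose zero is the *critical time*. The information carried by one unrepeated bit has a continuous negative derivative in $t$. This is explicit for $\sf M$ and $\sf U$, and is shown in [CW26, Section 7.1] for $\sf G$. Hence $D$ is increasing, with $D'(t)\asymp b$ on compact time intervals.

The next lemma is the usual coding and soft covering estimate [HV93].

**Lemma 2.3.** *In each paradigm, the following hold for $0\le y\le b$.*

(a) *If $D(t)\ge2y$, then $\mathbb E_{\mathcal C}\mathsf{TV}(q_t^{\mathcal C},\nu_t)\le3e^{-cy^2/b}$.*

(b) *If $D(t)\le-2y$, then $\Pr[L_{X_t}(z)<Me^y\mid X_0=z]\le2e^{-cy^2/b}$ for every $z$.*

## 3 A critical window need not be crossed

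**Theorem 3.1.** *Fix $0<\kappa_-<\kappa_+<\log2$. There is a constant $B$ with the following property. Let $q$ be uniform on a uniformly random $M$-element subset of $\{\pm1\}^d$. Suppose $\log M$ lies in a known subinterval of $[\kappa_-d,\kappa_+d]$ of length $\Delta$. Let $\eta\le d^{-B}$ and $d^{-1/2}\le\epsilon\le1/4$. Given any $\eta$-accurate oracle, one can achieve $\mathbb E\,\mathsf{TV}(\widehat q,q)\le\epsilon$ using:*

- *for $\sf U$ and $\sf G$, one round of $O\Bigl(\bigl(1+\frac{\Delta}{\sqrt{d\log(1/\eta)}}\bigr)\,\epsilon^{-5}\log^6d\Bigr)$ queries;*
- *for $\sf M$, $O(\Delta+\log(1/\epsilon))$ queries.*

For $\Delta\asymp d$ and constant $\epsilon$, the first bound also matches the dependence on $\eta$ in the lower bounds of [XP26, CW26], up to the factor $\log^6d$.

Section 3.1 estimates the terms of (1). Section 3.2 uses these estimates to extract a codeword. Section 3.3 treats masked diffusion, and Section 3.4 completes the proof.

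### 3.1 The largest terms of the posterior

Fix $\theta_i=\tanh h_i$, where all $h_i\ge0$ and at least $cb$ of them lie in $[c,1/c]$. For $\xi\in\{\pm1\}^b$ define
$$p(\xi)=\frac1M\prod_i(1+\theta_i\xi_i),\qquad \Psi(\gamma)=\sum_i\log\cosh(\gamma h_i),\qquad J(\gamma)=\gamma\Psi'(\gamma)-\Psi(\gamma).$$
On $[1,3/2]$ we have $cb\le\Psi''\le b$ and $J'=\gamma\Psi''$.

**Lemma 3.2.** *Let $\gamma\in[1,3/2]$, $\omega=Me^{-J(\gamma)}/\sqrt b$ and $u=e^{\Psi'(\gamma)-\Psi(1)}/M$. For uniform $\xi$ and $p=p(\xi)$:*

(a) $M\Pr[p\ge u]\le C\omega$;

(b) $M\Pr[p\ge\Gamma u]\ge c\,\omega\,\Gamma^{-3/2}$ *for* $1\le\Gamma\le e^{\sqrt b}$;

(c) $M\,\mathbb E[p^2\mathbf 1_{p<u}]\le C\omega u^2$;

(d) $M\,\bigl|\mathbb E[p\,(\xi_i-\theta_i)\mathbf 1_{p<u}]\bigr|\le C\omega u$ *for each* $i$;

(e) $u\ge e^{-b(\gamma-1)^2/2}/(\omega\sqrt b)$.

*Proof.* Put $V=\log(p/u)=\sum_ih_i\xi_i-\Psi'(\gamma)$. Under the tilted law $\Pr_\gamma$, let the $\xi_i$ be independent with means $\tanh(\gamma h_i)$. Changing measure gives
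$$M\,\mathbb E[f]=\omega\sqrt b\;\mathbb E_\gamma[e^{-\gamma V}f].$$

Under $\Pr_\gamma$, the sum $V$ is centered with variance $\Psi''(\gamma)\asymp b$. Its summands have third absolute central moments at most $2h_i^3/\cosh^2h_i\le C$. By the Berry–Esseen theorem, every unit interval has probability at most $C/\sqrt b$. For a large constant $C_0$, the same theorem shows that $[y,y+C_0]$ has probability at least $1/\sqrt b$ whenever $0\le y\le\sqrt b$. Summing over unit intervals proves (a) and (c), since $\gamma\ge1$ and $2-\gamma\ge1/2$. Taking $y=\log\Gamma$ proves (b).

For (d), write $p=p'(1+\theta_i\xi_i)$ with $p'$ independent of $\xi_i$. We have $(1+\theta_i\xi_i)(\xi_i-\theta_i)=(1-\theta_i^2)\xi_i$. The two values of $\xi_i$ therefore cancel unless $p'(1-\theta_i)<u\le p'(1+\theta_i)$. In that case their average has magnitude $p'(1-\theta_i^2)/2\le u$. The case has probability at most $2\Pr[p\ge u]$, so (a) applies.

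Finally, $\log(u\omega\sqrt b)=\Psi(\gamma)+(1-\gamma)\Psi'(\gamma)-\Psi(1)$, and Taylor's theorem gives (e). ∎

### 3.2 Extracting a codeword from pure noise

In this subsection the paradigm is $\sf U$ or $\sf G$.

> **Algorithm 1** (time $t$, batch size $n$).
>
> 1. Draw $x\sim\nu_t$ and independent uniform $\sigma^1,\dots,\sigma^n\in\{\pm1\}^b$. Form $x^j$ from $x$ by multiplying every copy of bit $i$ by $\sigma^j_i$.
> 2. Query $x^1,\dots,x^n$ and set $v^j=\widehat m_t(x^j)-\theta(x^j)$, reading each bit from its first copy.
> 3. Draw independent exponential variables $E_j$ with mean $1/(10\log b)$. Choose $j$ to maximize $e^{E_j}\|v^j\|_\infty$.
> 4. Output $\mathrm{sgn}\bigl(\theta(x^j)+3v^j/\|v^j\|_\infty\bigr)$.

Each $x^j$ has law $\nu_t$. The exponential variables make near-ties unlikely, as in [MPX13].

**Proposition 3.3.** *Let $A_1$ be a sufficiently large constant and let $A_2>A_1$. There are $C_1,c_1>0$ with the following property. Suppose*
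$$\log b\le\Lambda\le c_1b,\qquad 1/b\le\epsilon\le c,\qquad n=\lceil\epsilon^{-5}\log^6b\rceil,\qquad A_1\le\frac{D(t)}{\sqrt{b\Lambda}}\le A_2.$$
*For each codebook, the coins of Algorithm 1 can be coupled with a uniform codeword $Z$ so that the following holds with probability at least $1-e(\mathcal C)$. For any answers within $e^{-C_1\Lambda}$ of the true denoiser in $\ell_\infty$, the output is $Z$ and $\max_j\|v^j\|_\infty\ge e^{-C_1\Lambda}$.*

*Here $\mathbb E\,e(\mathcal C)\le C\epsilon$, and $e(\pi\odot\mathcal C)=e(\mathcal C)$ for every shift $\pi\in\{\pm1\}^b$.*

*Proof.* The construction below commutes with shifts, which gives the last assertion. We list several events, each of which fails with probability $O(\epsilon)$ over the codebook and the coins.

**Choosing a threshold.** Condition on $x$. After absorbing signs into the $\sigma^j$, we may assume $\theta=\theta(x)\ge0$. Since half of the bits are unrepeated, the hypothesis of Section 3.1 fails with probability at most $e^{-cb}$.

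The quantity $J(1)$ is the KL divergence of the posterior under $\nu$ from the uniform law. It is a sum of $b$ independent terms in $[0,\log2]$ with total mean $I(t)$. By Hoeffding's inequality we may assume $|J(1)-I(t)|\le\sqrt{b\Lambda}$. For the excluded values of $x$, let $Z$ be an independent uniform codeword.

Set $\omega=\sqrt{\epsilon/n}$. Because $J'\ge cb$, the equation $J(\gamma)=\log M-\log(\omega\sqrt b)$ has a solution with
$$1\le\gamma\le1+C\sqrt{\Lambda/b}\le3/2.$$
Let $u$ be as in Lemma 3.2. Part (e) gives $u\ge e^{-C_1\Lambda}$, where $C_1$ does not depend on $c_1$. Call a codeword $z$ *heavy for query $j$* if its weight $p(\sigma^j\odot z)=L_{x^j}(z)/M$ is at least $u$, and *light* otherwise.

**Light codewords.** Fix a query and a coordinate in (1). The light terms are independent over the codebook and bounded by $2u$. By Lemma 3.2, their sum has mean $O(u)$ and variance $O(u^2)$. Bernstein's inequality and a union bound let us assume that, for every query, the light part has $\ell_\infty$ norm at most $Cu\log b$.

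**Heavy codewords.** Let $H=\{\xi:p(\xi)\ge u\}$. In an *ideal trial*, each pair consisting of an entry $z$ of $\mathcal C$ and a pattern $\xi\in H$ occurs with probability $2^{-b}$. With the remaining probability the trial is empty. This is well defined because $M|H|2^{-b}\le C\omega\le1$.

Now let a real query have $h$ heavy entries. Record "empty" if $h=0$, the pair $(z,\sigma^j\odot z)$ if $h=1$, and "collision" if $h\ge2$. Each pair has probability at most $2^{-b}$, and "empty" is at least as likely as in the ideal trial. The two laws therefore differ in total variation by
$$\mathbb E[h\mathbf 1_{h\ge2}\mid\mathcal C]\le\mathbb E[h(h-1)\mid\mathcal C].$$
The right side has mean at most $C\omega^2$. Since $n\omega^2=\epsilon$, we may couple the queries with $n$ independent ideal trials and assume that they agree.

Set $Y_j=p(\xi^j)\|\xi^j-\theta\|_\infty$ if ideal trial $j$ has pattern $\xi^j$, and $Y_j=0$ if it is empty. Let $j^*$ maximize $e^{E_j}Y_j$ and let $Z$ be its codeword. If all trials are empty, draw $Z$ uniformly. In ideal trials the codewords are uniform and independent of the patterns, so $Z$ is exactly uniform.

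**The winner stands out.** Put $\delta=\epsilon/\log b$ and $\Gamma=\epsilon^{-1}\log^2b$. We may assume the following.

1. Some trial has $p(\xi^j)\ge\Gamma u$. By Lemma 3.2(b), this fails with probability at most $\exp(-cn\omega\Gamma^{-3/2})\le\exp(-c\epsilon^{-1/2})$.
2. No pattern is the all-ones vector. This fails with probability at most $nM2^{-b}$, and it implies $p(\xi^j)\le Y_j\le2p(\xi^j)$.
3. All $E_j\le1$. This fails with probability at most $nb^{-10}$.
4. All $|\overline L(x^j)-1|\le\delta$. This follows from Lemma 2.3(a) and Markov's inequality, since $A_1$ is large.
5. The value $e^{E_{j^*}}Y_{j^*}$ exceeds the others by a factor $e^{C_2\delta}$, for a large constant $C_2$. Indeed, condition on the trials, on $j$ winning, and on the other exponentials. By memorylessness, the margin is smaller with probability at most $10C_2\delta\log b=10C_2\epsilon$.

Let $Y=\max_jY_j$, so that $u\log b\le\delta Y$. By (1), each $v^j$ is within $C\delta Y$ of its heavy term in $\ell_\infty$, where an empty trial has heavy term zero. Items 3 and 5 show that the algorithm chooses $j^*$.

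**Rounding.** Write $p=p(\xi^{j^*})$, $v=v^{j^*}$ and $\theta'=\theta(x^{j^*})$. Items 2 and 3 give $p\ge Y/(2e)$. Hence $\|v-p(Z-\theta')\|_\infty\le p/10$, and $\alpha=3p/\|v\|_\infty$ lies in $[1,4]$. For every $i$,
$$Z_i\Bigl(\theta'_i+\frac{3v_i}{\|v\|_\infty}\Bigr)\ge1+(\alpha-1)(1-Z_i\theta_i')-\frac{\alpha}{10}>0.$$
The output is therefore $Z$, and $\|v\|_\infty\ge0.9p\ge u$. ∎

### 3.3 Masked diffusion

Let $k_-\le\log_2M\le k_+$ be known integers, and let $w$ be a positive integer.

> **Algorithm 2.** Unmask the positions of the block in uniformly random order, copying any bit whose value is already set. Give the first $k_--w$ bits uniformly random values. Draw each of the next $k_+-k_-+2w$ bits from the marginal reported by a query at the current prefix. Make one more query and output the signs of its answer.

The algorithm can also run in one round of at most $2^{k_+-k_-+2w+1}$ queries, by querying every continuation it might need.

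**Lemma 3.4.** *Let $\delta<1$, and unmask a uniform codeword in random order. Let $f$ be the probability that the oracle has $\ell_\infty$ error above $\delta$ at some prefix showing between $k_--w$ and $k_++w$ bits. Algorithm 2 has total variation error at most $e'(\mathcal C)+b\delta+f$. Here $e'$ depends only on the codebook, is invariant under shifts, and has mean at most $2^{1-w/2}$.*

*Proof.* Couple the run with the unmasking of a uniform codeword $Z$. A fixed pattern on $l$ bits matches a binomial number of codewords with mean $M2^{-l}$. The first $l=k_--w$ bits of $Z$ are thus within expected distance $\frac12\sqrt{2^l/M}\le2^{-w/2}$ of uniform.

While the answers are accurate, each later bit can be coupled except with probability $\delta$. Except with average probability $2^{-w}$, no other codeword shares the first $k_++w$ bits of $Z$. The true denoiser at the last prefix then equals $Z$. ∎

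### 3.4 Completing the proof

*Proof of Theorem 3.1.* Take $b=d$ and $\Lambda=\min\{B^{-1}\log(1/\eta),c'd\}$ for a small constant $c'$, so that $\Lambda\ge\log d$. Redrawing duplicate entries couples a random codebook with a random subset, at expected total variation distance at most $M2^{-d}$. By Lemmas 2.1(a) and 2.2, we may work with a random codebook and assume only that
$$\mathbb E\|\widehat m_t-m_t\|_2^2\le Cd\eta+e^{-cd}\le e^{-B\Lambda/2}\tag{2}$$
at each time in a fixed compact interval. The expectation in (2) may include the codebook and any randomness of the oracle.

**Masked diffusion.** Each relevant number $l$ of revealed coordinates is the most likely number at time $\log(d/l)$. Conditioning on it multiplies (2) by at most $d+1$. Apply Lemma 3.4 with $\delta=d^{-2}$ and $w=O(\log(1/\epsilon))$.

**Uniform and Gaussian diffusion.** Put $W=\sqrt{d\Lambda}$. Choose $O(1+\Delta/W)$ times at which the values of $I(t)$ are spaced by $W$. We can arrange that, for every possible $M$, one of them has $D(t)\in[A_1W,(A_1+1)W]$. Let $u_0=e^{-C_1\Lambda}$, with $C_1$ given by Proposition 3.3 for this range.

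At every grid time run two independent copies of Algorithm 1, all in the same round. Select the largest time at which the first copy has $\max_j\|v^j\|_\infty\ge u_0$. Return the output of the second copy at that time.

There are at most $d^4$ queries. By Lemmas 2.2 and 2.3(a), there is a constant $A_2$ such that $\mathbb E\|m_t-\theta\|_1\le u_0d^{-10}$ whenever $D(t)\ge A_2W$. Let $C_1'\ge C_1+1$ be a constant for Proposition 3.3 on the range $[A_1,A_2]$.

At times with $D(t)\ge A_1W$, each query has law within expected distance $d^{-10}$ of $q_t^{\mathcal C}$. For large $B$, Markov's inequality therefore gives both of the following with probability $1-O(1/d)$:

- all answers at these times are within $e^{-C_1'\Lambda}$ of the truth;
- no time with $D(t)\ge A_2W$ reaches the threshold $u_0$.

By Proposition 3.3, the time with $D(t)\in[A_1W,(A_1+1)W]$ reaches the threshold except with probability $O(\epsilon)$. The selected time is then one of the $O(1)$ grid times with $D(t)\in[A_1W,A_2W]$. It is independent of the coins of the second copies. Applying Proposition 3.3 to those copies bounds the expected error by $O(\epsilon)$, and rescaling $\epsilon$ finishes the proof. ∎

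## 4 A separation that survives exponential advice

**Theorem 4.1.** *There are constants $B,c>0$ such that, for integers $1\le\Delta\le d/8$ and for $e^{-cd}\le\eta\le d^{-B}$, some random distribution $q$ on $\{\pm1\}^d$ has the following properties.*

(a) *The guarantees of Theorem 3.1 hold for $q$, without advice.*

(b) *In each paradigm, $q$ has an $\eta$-accurate oracle against which every sampler with $e^{cd}$ bits of advice and at most $Q$ queries has $\mathsf{TV}(\widehat q,q)\ge0.99$ with probability at least $1-2/d$. Here*
$$Q=\frac{c\Delta}{\log(1/\eta)}\ \text{ for }{\sf M},\qquad Q=\frac{c\Delta}{\sqrt{d\log(1/\eta)}}\ \text{ for }{\sf U}\text{ and }{\sf G}.$$

Section 4.1 gives a general way to make a lower bound robust to advice. Section 4.2 constructs oracles for one block. Both are used again in Section 5.

### 4.1 Salting

Let $\mu$ be a random distribution on $\{\pm1\}^{d'}$ with $d'\le d/2$, called the *payload*. Fix a constant $T$ exceeding all critical times and all times used by our samplers by at least $1$.

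By the Gilbert–Varshamov bound, there is a set of $N=\lceil e^{c_0d}\rceil$ *salts* in $\{\pm1\}^{d-d'}$ with pairwise distances at least $d/8$. For $t\le T+1$, let $\widehat a$ be the maximum likelihood decoding of a corrupted salt $a$. The Bhattacharyya bound gives $\Pr[\widehat a\ne a]\le N\zeta^{d/8}$ for some $\zeta<1$ depending on $T$. We take $c_0$ small enough that this is at most $e^{-cd}$.

Draw independent copies $\mu^a$ of $\mu$, one for each salt. The *salted distribution* $q$ is the law of $(a,z)$, where $a$ is a uniform salt and $z\sim\mu^a$. If $x$ is the payload part of $X_t$, then
$$\mathbb E\bigl\|m^q_t(X_t)-\bigl(a,m_t^{\mu^a}(x)\bigr)\bigr\|_1\le4d\,\Pr[\widehat a\ne a].\tag{3}$$
Indeed, the first vector is the conditional mean of the second given $X_t$. Each is therefore within $2d\Pr[\widehat a\ne a]$ in mean of $(\widehat a,m_t^{\mu^{\widehat a}}(x))$.

A sampler can choose $a$ uniformly and prepend a corruption of $a$ to each payload query. By (3) and Lemma 2.1(a), any $\eta$-accurate oracle for $q$ then supplies payload answers with
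$$\mathbb E_a\,\mathbb E_{x\sim\mu_t^a}\bigl\|\widehat m_t-m_t^{\mu^a}\bigr\|_2^2\le Cd\eta+e^{-cd}\tag{4}$$
for $t$ in a fixed compact subset of $(0,T]$.

Lower bounds transfer under the following conditions.

**Definition 4.2.** An oracle $\mathcal O$ for $\mu$, with values in $[-1,1]^{d'}$, is *$(Q,R,\rho)$-concealing* if:

1. $\mathbb E\sup_t\mathbb E_{\mu_t}\|\mathcal O_t-m^\mu_t\|_1\le\eta^{50}$, and $\mathbb E\,\mathsf{TV}(\mu_T,\nu_T)\le\eta^{50}$ for a fixed distribution $\nu$.
2. In paradigm $\sf U$, for $t\le1/d$, it is exact within Hamming distance $3$ of the support of $\mu$.
3. Given any number of independent copies $(\mu^a,\mathcal O^a)$, an algorithm without advice that makes $Q$ queries in $R$ rounds outputs a pair $(a,z)$ with $z\in\operatorname{supp}\mu^a$ with probability at most $\rho$.

**Proposition 4.3.** *Let $e^{-cd}\le\eta\le1/d$, and suppose $\mu$ has a $(Q,R,\rho)$-concealing oracle. Then $q$ has an $\eta$-accurate oracle against which every sampler with $S$ bits of advice, $Q$ queries and $R$ rounds satisfies*
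$$\mathsf{TV}(\widehat q,q)\ge1-2\rho-\frac{(S+d)(Q+1)}{N}$$
*with probability at least $1-2/d$.*

*Proof.* For $t\le T+1$, answer $(\widehat a,\mathcal O_t^{\widehat a}(x))$. For $t>T+1$, answer with the denoiser of a uniform salt followed by an independent sample of $\nu$. Each query consults at most one copy of the payload.

**Accuracy.** For $t\le T+1$, inequality (3) bounds the mean $\ell_1$ error by $6d\Pr[\widehat a\ne a]$ plus the average error of the $\mathcal O^a$. For $t>T+1$, apply Lemma 2.2 with $t'=T$. By condition 1 and Markov's inequality, with probability at least $1-1/d$ the error at all times is at most $Cd^3(\eta^{25}+e^{-cd})$.

In paradigm $\sf U$ with $t\le1/d$, a decoding failure or an inexact payload answer requires at least four flips. The error is then at most $8d(dt)^4$. Lemma 2.1(b) now gives an $\eta$-accurate oracle. On the exceptional event we supply the exact oracle and make no claim. The argument below concerns the constructed oracle.

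**Advice.** Put $n=S+d$ and fix an advice string $\sigma$, with output law $\widehat q_\sigma$. For a set $F$ of salts, let $E_F$ consist of the support points of $q$ whose salt is outside $F$. Define
$$V_\sigma=\min_{|F|\le n(Q+1)}\widehat q_\sigma(E_F).$$
Since $q(E_F)=1-|F|/N$, we have $\mathsf{TV}(\widehat q_\sigma,q)\ge1-n(Q+1)/N-V_\sigma$.

Run the sampler $n$ times on the same instance with independent coins. A run *touches* $a$ if it consults $\mathcal O^a$ or outputs salt $a$. It *succeeds* if it outputs a support point whose salt no earlier run touched. For a fixed instance, all runs succeed with probability at least $V_\sigma^n$.

On the other hand, condition on the coins of the earlier runs and on the full copies they touched. The remaining copies are still independent with their original law. By condition 3, the next run succeeds with probability at most $\rho$. Hence $\mathbb E\,V_\sigma^n\le\rho^n$, and $\Pr[V_\sigma>2\rho]\le2^{-n}$. A union bound over $\sigma$ leaves failure probability at most $2^{-d}$. ∎

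### 4.2 Oracles for one block

Put $y=A\sqrt{b\log(1/\eta)}$ for a large constant $A$. In our applications $y/b$ is at most a small constant. A block is *silent* at time $t$ if $D(t)\ge3y$, and *resolved* if $D(t)\le-2y$.

A query *passes* the block's test if some codeword has $L_x(z)\ge Me^y$. In paradigm $\sf U$, it also passes if $x$ is within Hamming distance $3$ of a written codeword.

**Lemma 4.4.** *Let $t'$ solve $D(t')=2y$, and put $\chi(\mathcal C)=\mathsf{TV}(q^{\mathcal C}_{t'},\nu_{t'})$.*

(a) *We have $\mathbb E\,\chi\le\eta^{120}$ and $\mathsf{TV}(q_T^{\mathcal C},\nu_T)\le\chi$. At every silent time, the null answer has mean $\ell_1$ error at most $Cd^2\sqrt\chi$.*

(b) *At every resolved time, a corrupted codeword fails the test with probability at most $\eta^{120}$.*

(c) *If each codeword is marginally uniform, a fixed query passes with probability at most $2e^{-y}$.*

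*Proof.* Silent times are at least $t'+cy/b\ge t'+1/d$. Parts (a) and (b) follow from Lemmas 2.2 and 2.3 and data processing. For (c), Markov's inequality and a union bound give $e^{-y}+M2^{-b}(3b+1)^3\le2e^{-y}$. ∎

*Proof of Theorem 4.1.* The payload is one block with $b=\lfloor d/2\rfloor$ and no repetition. Its random codebook has size $2^k$, where $k$ is uniform on $\Delta$ consecutive integers starting at $\lceil b/4\rceil$. Let $q$ be the salted distribution. Part (a) holds because (4) supplies hypothesis (2).

For $\sf U$ and $\sf G$, return the null answer if the block is silent, or if it is resolved and the query fails. Otherwise answer exactly. Conditions 1 and 2 of Definition 4.2 follow from Lemma 4.4 and the definition of the test. At a fixed time, only $O(y)$ values of $k$ make the block neither silent nor resolved. A fixed query thus gets a non-null answer with probability $p_0\le Cy/\Delta$.

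For $\sf M$, put $w=\lceil200\log_2(1/\eta)\rceil$ and let $l$ be the number of revealed bits. Return the null answer if $l\le k-w$ or no codeword matches, and otherwise answer exactly. Given that $h\ge1$ codewords match, a masked coordinate has $\mathbb E\,m_i^2=1/h$. Such a pattern has probability $h2^{-k}$. Summing over the $2^l$ patterns gives $\mathbb E\,m_i^2\le2^{l-k}$.

The mean $\ell_1$ errors over all levels therefore sum to at most $d^22^{-w/2}$. Together with Lemma 4.4(a), this proves condition 1. A fixed query gets a non-null answer with probability $p_0\le(2w+1)/\Delta+2^{-w}$.

For condition 3, run the algorithm against null answers. Its queries and output are independent of all copies of the payload. A union bound gives $\rho=Qp_0+e^{-cd}$ for any number of rounds. For a small constant in the theorem we have $\rho\le0.004$, and Proposition 4.3 proves (b). ∎

## 5 Prescribing the depths of the three paradigms

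**Theorem 5.1.** *There are constants $B,c>0$ with the following property. Let $e^{-cd}\le\eta\le d^{-B}$, and let $R_{\sf M},R_{\sf U},R_{\sf G}$ be positive integers at most $c\,(d/\log(1/\eta))^{1/3}$. There is a random distribution $q$ on $\{\pm1\}^d$ such that each paradigm $\sf P$ satisfies:*

(a) *For every realization of $q$ and every $\eta$-accurate oracle, a sampler without advice achieves $\mathsf{TV}(\widehat q,q)\le1/d$ in $R_{\sf P}$ rounds. Each round has $O(\log^7d)$ queries for $\sf U$ and $\sf G$, and $\mathrm{poly}(d)$ queries for $\sf M$.*

(b) *For some $\eta$-accurate oracle, every sampler with $R_{\sf P}-1$ rounds, $\exp(d^{1/3})$ queries and $e^{cd}$ bits of advice has $\mathsf{TV}(\widehat q,q)\ge0.99$ with probability at least $1-2/d$.*

We construct the family in Section 5.1, prove (b) in Section 5.2, and prove (a) in Section 5.3.

### 5.1 Placing the critical windows

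Let $H^{(r)}_{\sf P}(t)$ be the entropy of a uniform bit given $r$ independently corrupted copies. If a fraction $\phi_r$ of the bits is written $r$ times, then
$$I(t)=b\Bigl(\log2-\sum_{r=1}^3\phi_rH^{(r)}_{\sf P}(t)\Bigr).$$

**Lemma 5.2.** *There are compact intervals $\mathcal J_{\sf M},\mathcal J_{\sf U},\mathcal J_{\sf G}\subset(0,\infty)$ of positive length with the following property. For any times $t_{\sf P}\in\mathcal J_{\sf P}$ and all large $b$, there are a repetition pattern and a codebook size such that $|D(t_{\sf P})|\le C$ in each paradigm $\sf P$.*

*Proof.* Consider the $3\times3$ matrix $\mathbf H(\mathbf t)=\bigl(H_{\sf P}^{(r)}(t_{\sf P})\bigr)_{{\sf P},r}$. First choose the three times so that $H^{(1)}_{\sf P}=h$ in each paradigm. We show that $\mathbf H$ is invertible when $h$ is small.

- For $\sf M$, we have $H^{(r)}=h^r/(\log2)^{r-1}$.
- For $\sf U$, let $\beta$ be the flip probability, so that $h\asymp\beta\log(1/\beta)$. Two copies disagree with probability $2\beta(1-\beta)$, which gives $H^{(2)}\ge c\beta$. The majority of three errs with probability at most $3\beta^2$, so Fano's inequality gives $H^{(3)}\le C\beta h$.
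- For $\sf G$, put $\lambda^2=e^{-2t}/(1-e^{-2t})$. Then $H^{(r)}=F(r\lambda^2)$, where
$$F(x)=\frac{e^{-x/2}}{\sqrt{2\pi x}}\int_{\mathbb R}e^{v-v^2/(2x)}\log(1+e^{-2v})\,dv.$$
The integral tends to a finite positive limit as $x\to\infty$. Hence $H^{(r)}\asymp h^r\lambda^{r-1}$.

Divide column $r$ by $h^r$ and put $\Xi=\beta/h^2$. The rows for $\sf M$, $\sf G$ and $\sf U$ become
$$\bigl(1,\Theta(1),\Theta(1)\bigr),\qquad\bigl(1,\Theta(\lambda),\Theta(\lambda^2)\bigr),\qquad\bigl(1,\Omega(\Xi),O(\Xi)\bigr).$$
As $h\to0$, both $\lambda$ and $\Xi$ tend to infinity. The determinant is $O(\lambda\Xi)-\Omega(\lambda^2\Xi)$, so it is nonzero for small $h$. Fix such an $h$.

Take a probability vector $\phi^0$ with positive entries, close to $(1,0,0)$. In each paradigm solve $\sum_r\phi^0_rH_{\sf P}^{(r)}(t^0_{\sf P})=h$. The solutions are close to the previous times, so $\mathbf H(\mathbf t^0)$ is invertible and $\mathbf H(\mathbf t^0)^{-1}\mathbf 1=\phi^0/h$.

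By continuity, $\mathbf H(\mathbf t)^{-1}\mathbf 1$ stays close to $\phi^0/h$ on a box around $\mathbf t^0$. Normalize it to a probability vector $\phi$. Then $\sum_r\phi_rH^{(r)}_{\sf P}(t_{\sf P})$ has a common value $h'$, close to $h$, in all three paradigms. Take $M=\lceil e^{b(\log2-h')}\rceil$. Rounding the numbers $\phi_rb$ to integers changes $I$ by $O(1)$. ∎

**The payload.** Put $K=\lfloor c_2(d/\log(1/\eta))^{1/3}\rfloor$ and $b=\lfloor d/(6K)\rfloor$, where $c_2$ is small. Then $b\ge d^{2/3}$, and we may assume that all $R_{\sf P}\le K$. In each interval $\mathcal J_{\sf P}$ choose times $\tau_1>\dots>\tau_K$, spaced by $|\mathcal J_{\sf P}|/K$.

The payload has $K$ blocks. Use Lemma 5.2 to give block $j$ the time $\tau_{\min(j,R_{\sf P})}$ in paradigm $\sf P$. In that paradigm the blocks form $R_{\sf P}$ *groups*, where group $g$ consists of the blocks assigned time $\tau_g$.

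Each block has a fixed public codebook $\mathcal C_j$, chosen below. The payload $\mu$ is the product of the laws $q^{\pi_j\odot\mathcal C_j}$, where the shifts $\pi_j$ are independent and uniform. Let $q$ be the salted distribution. Only the shifts are unknown, so all critical times are public.

**Choosing the codebooks.** We need a few codewords to determine a shift.

**Lemma 5.3.** *There is a constant $r_0$ with the following property. Let $Z_1,\dots,Z_{r_0}$ be independent uniform entries of a random codebook $\mathcal C$. With probability at least $1-e^{-cb}$, no $\pi\ne\mathbf 1$ satisfies $\pi\odot Z_i\in\mathcal C$ for all $i$.*

*Proof.* Except with probability $e^{-cb}$, the entries have distinct indices and the products $Z_i\odot Z_{i'}$ over unordered pairs are distinct. Then any $\pi\ne\mathbf 1$ maps at most two of the $Z_i$ into $\{Z_1,\dots,Z_{r_0}\}$. The others must land in the rest of the codebook, which is independent of them. A union bound gives $2^br_0^2(M2^{-b})^{r_0-2}$, which is exponentially small for large $r_0$. ∎

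The sampler will treat group $g$ at time $t_g=\tau_g+A'\sqrt{(\log d)/b}$. We take $A'$ to be a large constant. Then Proposition 3.3 applies at $t_g$ to every block of the group, with $\Lambda=\log d$. Also $\mathbb E\,\mathsf{TV}(q^{\mathcal C}_{t_g},\nu_{t_g})\le d^{-12}$ by Lemma 2.3(a).

For each block, consider the following ten functions of its codebook:

- $\chi$ from Lemma 4.4, in each paradigm;
- $\mathsf{TV}(q_{t_g}^{\mathcal C},\nu_{t_g})$ at the time of its group, in each paradigm;
- $e$ from Proposition 3.3 for $\sf U$ and $\sf G$, with a constant $\epsilon$ so small that $\mathbb E\,e\le1/400$;
- $e'$ from Lemma 3.4, with $k_\pm$ the floor and ceiling of $\log_2M$ and $w=\lceil10\log_2d\rceil$;
- the conditional failure probability in Lemma 5.3.

By Markov's inequality, some codebook makes each function at most $20$ times its mean. Let $\mathcal C_j$ be such a codebook. All ten functions are invariant under shifts.

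### 5.2 Lower bound

*Proof of Theorem 5.1(b).* Fix $\sf P$ and take $y$ as in Section 4.2. Then $y/b\le CAc_2^{3/2}/K$, which is much smaller than the spacing of the $\tau_g$ when $c_2$ is small.

Let $g(t)$ be the last group containing a block that is not silent at time $t$, with $g(t)=0$ if there is none. All later groups are silent, and by the spacing all earlier groups are resolved.

Define the payload oracle as follows. If every block in the groups before $g(t)$ passes its test, answer exactly on groups $1,\dots,g(t)$ and give the null answer on the rest. Otherwise give the null answer everywhere. For $\sf M$, also use the null answer on any block that matches no codeword.

By Lemma 4.4, the mean $\ell_1$ error is at most $CKd^2\eta^{60}+2dK\eta^{120}\le\eta^{50}$. The distance at time $T$ from the product of the reference laws is at most $20K\eta^{120}$. This proves condition 1 of Definition 4.2. Condition 2 holds because no block is silent for $t\le1/d$, and a query with at most three flips passes every test.

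For condition 3, consider a modified run in which every round-$r$ query with $g(t)>r$ receives the null answer. By induction, the queries of round $r$ depend only on the shifts of groups $1,\dots,r-1$, across all salts.

For $r<R_{\sf P}$, group $r$ is the single block $r$. The true oracle can depart from the modified run in round $r$ only if a query passes the test of that block. Its shift is independent of the query, so Lemma 4.4(c) bounds this probability by $2e^{-y}$ per query. After $R_{\sf P}-1$ rounds, the output of the modified run is independent of the shifts of block $K$. It is valid with probability at most $e^{-cb}$.

Thus $\rho=2Qe^{-y}+e^{-cb}$. Since $y\ge d^{1/3}\sqrt{\log d}$, this is $o(1)$ for $Q=\exp(d^{1/3})$. Proposition 4.3 completes the proof. ∎

The salt is needed here, since otherwise one stored sample would pass every test. The advice bound is also close to optimal. The instance is described by at most $Nd$ bits, while for polynomial $Q$, Proposition 4.3 tolerates $N/\mathrm{poly}(d)$ bits.

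### 5.3 Upper bound

*Proof of Theorem 5.1(a).* Choose a uniform salt $a$. Round $g$ will produce a word for every block of group $g$. We couple the sampler with an ideal run in which the words produced so far are independent uniform codewords, and we bound all errors in that run.

A *standard query* at time $t_g$ has three parts:

- a corruption of $a$;
- corruptions of the words already produced;
- independent draws from $\nu_{t_g}$ in all other blocks.

Later groups have times smaller than $t_g$. By data processing and the choice of codebooks, the payload of this query is within distance $20Kd^{-12}$ of $\mu^a_{t_g}$.

**Uniform and Gaussian diffusion.** For each block of group $g$, run $r=\lceil1000\log d\rceil$ independent copies of Algorithm 1 at time $t_g$. Place corresponding queries for different blocks side by side in one standard query. This takes $O(\log^7d)$ queries.

Given $a$, the blocks are independent, so the payload denoiser is the concatenation of the block denoisers. By (4) and Markov's inequality, for large $B$ all answers in all rounds are within $d^{-C_1}$ of these denoisers, except with probability $d^{-2}$.

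Fix a block, and let $Z_1,\dots,Z_r$ be the independent uniform codewords coupled to its runs. Since $e(\mathcal C_j)\le1/20$, Hoeffding's inequality shows that at least $0.9r$ runs output their coupled codeword, except with probability $d^{-5}$. The sampler searches for a shift $\pi$ such that $\pi\odot\mathcal C_j$ contains at least $0.9r$ of the outputs. The true shift qualifies.

Any qualifying shift contains at least $0.8r$ of the $Z_i$. Apply the bound from Lemma 5.3 to every set of $r_0$ indices. Except with probability $20r^{r_0}e^{-cb}$, only the true shift qualifies. The sampler then outputs a fresh uniform entry of the recovered codebook. A union bound over the blocks gives total error at most $1/d$.

**Masked diffusion.** For each block $j$ of group $g$, run the one-round form of Algorithm 2. Fill the rest of each query as in a standard query. This takes $\mathrm{poly}(d)$ queries. It remains to bound $f$ in Lemma 3.4, with $\delta=d^{-4}$.

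Let $b_j$ be the written length of the block. Generate the random order by giving the positions independent masking times. Apply Hoeffding's inequality at times $\tau_g\pm C\sqrt{(\log d)/b}$, both to the number of revealed bits and to the number of revealed positions. Except with probability $d^{-5}$, every relevant prefix has a length $l$ with
$$|l-e^{-t_g}b_j|\le C\sqrt{b\log d}.$$

Each such $l$ has probability at least $d^{-C}$ under $\mathrm{Bin}(b_j,e^{-t_g})$. Conditioning (4) on this length multiplies the error by at most $d^C$. The other blocks are independent of the conditioning, so replacing them as in a standard query costs at most $20Kd^{-12}$ in probability. Markov's inequality and a union bound over $l$ give $\mathbb E f\le d^{-4}$ for large $B$.

Lemma 3.4 now gives error $O(d^{-3})$ per block, and the total is at most $1/d$. ∎

## 6 Outlook

In these examples, the width of a critical window determines the cost of finding it. Tuning removes that cost when all samples share the window, and does not remove it when the window depends on the sample. Parallel depth is determined by the number of disjoint windows, and no paradigm dominates another in this respect.

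Three limitations remain. Like those of [CW26], our lower bounds use adversarial approximate oracles, and we do not know whether they hold for exact scores with advice. The depth separation has exponent $1/3$, whereas the general upper bounds of [ABC+25] leave room for $1/2$. Finally, Algorithms 1 and 2 run in polynomial time, but the uniform and Gaussian samplers of Section 5.3 search over exponentially many shifts.

## References

- [ABC+25] N. Anari et al. Parallel sampling via autospeculation. 2025.
- [Acc26] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.
- [BKL02] A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. Ann. Probab., 2002.
- [BM24] G. Biroli, M. Mézard. Kernel density estimators in large dimensions. 2024.
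- [CCC+26] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- [CCL25] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
- [CDGS18] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.
- [CW26] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- [GLLZ21] S. Guo, Q. Li, Q. Liu, J. Zhang. Unifying presampling via concentration bounds. TCC 2021.
- [HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
- [KUW88] R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. J. Comput. Syst. Sci., 1988.
- [KW26] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- [MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
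- [SSZ05] I. Sutskever, S. Shamai, J. Ziv. Extremes of information combining. IEEE Trans. Inf. Theory, 2005.
- [XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Deferred proofs

### A.1 Proof of Lemma 2.1

Part (a) is immediate for $\sf G$ and follows from Pinsker's inequality for $\sf M$. For $\sf U$, the function $\psi(s,\cdot)$ decreases up to $s$ and increases afterwards, so clipping cannot increase it. On $[\lambda,\lambda^{-1}]$ it is at least $c(s-\widehat s)^2$.

For (b), the Gaussian error is at most $\sqrt{2\delta}$.

For $\sf U$, we have $\psi(s_i,\widehat s_i)\le(s_i-\widehat s_i)^2/\widehat s_i\le\lambda^{-3}|m_i-\widehat m_i|$, and $\lambda\ge\min(t,1)/3$. The error is thus at most $27\delta$ for $t\ge1$. The bound $8d^5t^4$ holds trivially for $t\ge1/d$, so for $t\le1$ the error is at most
$$27t^{-3}\min(\delta,8d^5t^4)\le27t^{-3}\delta^{1/4}(8d^5t^4)^{3/4}\le Cd^4\delta^{1/4}.$$

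For $\sf M$, answer a query with $l$ revealed coordinates by $\widetilde m=(1-\sqrt\delta)\,\widehat m_t$, where $e^{-t}=(l+\frac12)/(d+1)$. At this time $l$ is the most likely level, so it has probability at least $1/(d+1)$. The KL error of a coordinate is at most
$$\frac{(m_i-\widetilde m_i)^2}{1-\widetilde m_i^2}\le\frac{4|m_i-\widehat m_i|+2\delta}{\sqrt\delta}.$$
The error at level $l$ is therefore at most $Cd^2\sqrt\delta$. ∎

### A.2 Proof of Lemma 2.2

In each paradigm, $\mathbb E[X_{t',i}\mid X_0,X_t]=\alpha X_{0,i}+\beta X_{t,i}$. Put $\rho_1=e^{-t'}$ and $\rho_2=e^{-(t-t')}$. For $\sf M$ we have $\alpha=\rho_1(1-\rho_2)/(1-\rho_1\rho_2)$ and $\beta=1-\alpha$. For $\sf U$ and $\sf G$ we have
$$\alpha=\frac{\rho_1(1-\rho_2^2)}{1-\rho_1^2\rho_2^2},\qquad\beta=\frac{\rho_2(1-\rho_1^2)}{1-\rho_1^2\rho_2^2}.$$
In all cases $\alpha,\beta\in[0,1]$ and $\alpha\ge c/d$. Where a denoiser is undefined, assign it any value in $[-1,1]^d$. Consider
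$$F=\mathrm{sgn}\bigl(m_i^q(X_t)-m_i^{q'}(X_t)\bigr)\cdot\bigl(X_{t',i}-\beta X_{t,i}-\alpha m_i^{q'}(X_t)\bigr).$$
Its mean is $\alpha\,\mathbb E_{q_t}|m^q_i-m_i^{q'}|$ under $q$ and zero under $q'$. Its second moment is at most $9$ under both. The two laws of $(X_{t'},X_t)$ are within total variation $\delta$, so by Cauchy–Schwarz the two means differ by at most $6\sqrt\delta$. Divide by $\alpha$ and sum over $i$. ∎

### A.3 Proof of Lemma 2.3

By symmetry, the law of $\imath=\log L_{X_t}(z)$ given $X_0=z$ does not depend on $z$. It is a sum of $b$ independent terms with total mean $I(t)$. Each term $V$ satisfies $V\le\log2$ and $\mathbb Ee^{-V}\le1$, so it is subexponential uniformly in $t$. Bernstein's inequality gives $\Pr[|\imath-I(t)|\ge y]\le2e^{-cy^2/b}$, which proves (b).

For (a), split each $L_x(z)$ according to whether it exceeds $Me^{-y}$. For fixed $x$, the codebook average of the smaller parts has variance at most $e^{-y}$. The larger parts have mean $\Pr[\imath>\log M-y]$ when $x\sim\nu_t$. Hence
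$$2\,\mathbb E_{\mathcal C}\mathsf{TV}(q_t^{\mathcal C},\nu_t)=\mathbb E|\overline L-1|\le e^{-y/2}+2\Pr[\imath>I(t)+y],$$
and the same concentration bound proves (a). ∎
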